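# On the convergence of a filter-SQP method to second order critical points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove convergence to second order critical points for a trust-region filter-SQP method that uses no penalty parameter and takes no second order correction steps. The method is a variant of the algorithm of Ulbrich [25], whose filter contains Lagrangian values. We assume locally Lipschitz second derivatives, linearly independent active constraint gradients at feasible points, bounded iterates, exact Hessians, globally solved subproblems, and a restoration phase that does not fail. Then every accumulation point satisfies the second order necessary condition on the whole critical cone. Strict complementarity is not needed. The whole sequence converges if the problem is analytic, and it converges q-quadratically if one accumulation point satisfies the second order sufficient condition. An iterate within distance $\sqrt\epsilon$ of an $\epsilon$-approximate second order critical point is reached in $O(\epsilon^{-3/2})$ iterations. In contrast, the method of Fletcher, Leyffer, and Toint [13], with the same subproblems, can converge from an open set of starting points to a saddle point with a weakly active constraint.

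**Key words.** nonlinear programming, filter, SQP, second order necessary conditions, global convergence, quadratic convergence

## 1. Introduction

We ask whether a filter-SQP method can be guaranteed to avoid saddle points and to enter the regime of fast local convergence. The problem under consideration is

$$\min f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\le 0, \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$, and $\mathcal E,\mathcal I$ partition $\{1,\dots,m\}$. We write $\Omega$ for the feasible set, $g=\nabla f$, $a_i=\nabla c_i$, $A$ for the Jacobian of $c$, and $\ell(x,y)=f(x)+y^Tc(x)$. Throughout, $\|\cdot\|$ is the maximum norm.

For $x\in\Omega$ and $y$ with $y_{\mathcal I}\ge0$, $y^Tc(x)=0$, the critical cone $\mathcal C(x,y)$ consists of all $d$ with $a_i(x)^Td=0$ whenever $i\in\mathcal E$ or $y_i>0$, and $a_i(x)^Td\le0$ for the other active constraints. We call $x\in\Omega$ *$\epsilon$-critical* if some such $y$ satisfies

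$$\|\nabla_x\ell(x,y)\|\le\epsilon,\qquad d^T\nabla_{xx}\ell(x,y)d\ge-\sqrt\epsilon\,\|d\|^2\quad\forall d\in\mathcal C(x,y), \tag{1}$$

and *second order critical* if this holds with $\epsilon=0$. Every local minimizer that satisfies the linear independence constraint qualification (LICQ) is second order critical [22, Thms. 12.1, 12.5].

Filter methods go back to Fletcher and Leyffer [12]. The convergence theorems of Fletcher, Leyffer, and Toint [13] and of Fletcher, Gould, Leyffer, Toint, and Wächter [11] provide, under regularity assumptions, one accumulation point that is a Kuhn–Tucker (KT) point. Convergence to second order critical points was left open in [11]. Gonzaga, Karas, and Vanti [16] and Karas, Oening, and Ribeiro [19] gave filter methods for which all accumulation points are first order stationary. Fast local convergence was obtained by Wächter and Biegler [26] with second order corrections, and by Ulbrich [25] without them, by entering Lagrangian values into the filter. Both local theorems *assume* that the iterates converge to a regular minimizer. The global theorems give neither convergence nor minimality.

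We show that Ulbrich's idea can close this gap. The reason is that the Lagrangian value after an SQP-step is, up to a third order error, at most the objective value at *any* nearby feasible point. For a variant of his algorithm, and under the assumptions listed in the abstract, we prove the following.

- Every accumulation point is second order critical (Theorem 2).
- If one accumulation point satisfies the second order sufficient condition, then the iterates converge to it q-quadratically with full SQP-steps (Theorem 3). For almost all linear perturbations of a smooth problem this applies to every bounded infinite run (Corollary 1).
- For analytic or semialgebraic problems the iterates converge, even if the solutions are not isolated (Theorem 4).
- Within $O(\epsilon^{-3/2})$ iterations some iterate is $\sqrt\epsilon$-close to an $\epsilon$-critical point (Theorem 5).

The first statement is false for the algorithm of [13] (Proposition 1).

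To our knowledge, no earlier filter method for (P) has such a second order guarantee. For methods with merit functions, Byrd, Schnabel, and Shultz [6] noticed that the Maratos effect can block directions of negative curvature, and used correction steps to obtain second order convergence for equality constraints. For inequality constraints, Facchinei and Lucidi [10] and Gill, Kungurtsev, and Robinson [14] obtain the weaker condition in which $\mathcal C(x,y)$ is replaced by the null space of all active gradients. Barrier methods can miss the condition on the whole cone [17]. Second order complexity bounds are known for two-phase methods [7] and, for equality constraints, for a cubic method with correction steps [9]. Bolte and Pauwels [4] proved convergence of the iterates for SQP-type methods with strongly convex upper models. Our subproblems are the usual, possibly indefinite, quadratic programs.

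Section 2 recalls the algorithm of [13] and shows how it fails. Section 3 introduces the modified algorithm and proves second order convergence. Section 4 treats the convergence of the iterates and its speed.

## 2. A trust-region filter-SQP algorithm

At an iterate $x_k$, a trial step for the radius $\Delta$ is a global solution $s$ of the problem $\mathrm{QP}(x_k,\Delta)$,

$$\begin{aligned}\min\ &q_k(s):=f(x_k)+g(x_k)^Ts+\tfrac12s^TB_ks\\ \text{s.t. }\ &c_{\mathcal E}(x_k)+A_{\mathcal E}(x_k)s=0,\quad c_{\mathcal I}(x_k)+A_{\mathcal I}(x_k)s\le0,\quad\|s\|\le\Delta.\end{aligned}$$

As in the local analysis of [25], we use exact Hessians with a multipliers function, namely that of Glad and Polak [15]:

$$B_k=\nabla_{xx}\ell(x_k,Y(x_k)),\qquad Y=-\big(AA^T+\operatorname{diag}(c_i^2)\big)^\dagger Ag. \tag{2}$$

Here $\dagger$ denotes the pseudoinverse.

Let $h(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max\{c_i(x),0\}$. In [13] the filter $\mathcal F$ is a set of pairs $(h_j,f_j)=(h(x_j),f(x_j))$. A point $x$ is acceptable to $\mathcal F$ if each of these pairs satisfies $h(x)\le\beta h_j$ or $f(x)+\gamma h(x)\le f_j$.

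**Algorithm 1.** Filter-SQP algorithm of [13]

The parameters are $0<\gamma<\beta<1$, $\sigma\in(0,1)$, and $u,\Delta_{\min}>0$. Start with $k=1$ and $\mathcal F=\{(u,-\infty)\}$.

1. (Restoration.) Find $x_k$ acceptable to $\mathcal F$ and $\Delta\ge\Delta_{\min}$ such that $\mathrm{QP}(x_k,\Delta)$ is feasible.
2. If $\mathrm{QP}(x_k,\Delta)$ is infeasible, add $(h_k,f_k)$ to $\mathcal F$, increase $k$, and go to 1. Otherwise compute $s$.
3. If $s=0$, stop.
4. If $x_k+s$ is not acceptable to $\mathcal F\cup\{(h_k,f_k)\}$, halve $\Delta$ and go to 2.
5. Let $\Delta q=q_k(0)-q_k(s)$ and $\Delta f=f_k-f(x_k+s)$. If $\Delta q>0$ and $\Delta f<\sigma\Delta q$, halve $\Delta$ and go to 2.
6. If $\Delta q\le0$, add $(h_k,f_k)$ to $\mathcal F$.
7. Put $x_{k+1}=x_k+s$, choose $\Delta\ge\Delta_{\min}$, increase $k$, and go to 2.

**Theorem 1** ([13, Thm. 7]). *Let $f,c$ be twice continuously differentiable, and let the sampled points and the matrices $B_k$ be bounded. Then restoration fails, or a KT point is found, or some feasible accumulation point is a KT point or violates the Mangasarian–Fromovitz constraint qualification.*

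Ulbrich [25] proves the same alternative for his algorithm. For Algorithm 1, "KT point" cannot be improved to "second order critical point", although the subproblems detect negative curvature.

**Proposition 1.** *Fix any parameters of Algorithm 1. For $x=(\xi_1,\xi_2,\zeta)\in\mathbb R^3$ let*

$$Q(\xi)=\xi_1^2+\xi_1\xi_2,\qquad c_1(x)=\zeta-M\|\xi\|_2^2,\qquad M=64/\sigma^2,$$

*and minimize $f=Q-c_1$ subject to $c_1(x)=0$ and $-\xi_2\le0$. LICQ holds at all feasible points, and the origin is not second order critical. Nevertheless, Algorithm 1 converges to the origin for all $x_1$ in a nonempty open set.*

The proof is in the appendix. The Maratos effect causes all long steps to be rejected, and the short steps behave like projected gradient steps. Nouiehed, Lee, and Razaviyayn [23] observed that the latter can be attracted by such a saddle point.

## 3. Convergence to second order critical points

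### 3.1. Modifications of the filter-SQP algorithm

Following [25], we put a Lagrangian value into the filter and include complementarity in the infeasibility measure. We choose the multiplier so that this value is accurate without strict complementarity.

**Modification 1.** Each iterate carries a working set $W$ with $\mathcal E\subset W\subset\{1,\dots,m\}$. Let

$$\eta(x,W)=\sum_{i\in W}|c_i(x)|+\sum_{i\notin W}\max\{c_i(x),0\}\ \ge\ h(x), \tag{3}$$

and let $w$ be the vector of least Euclidean norm with

$$c_i(x)+a_i(x)^Tw=0\ \ (i\in W),\qquad c_i(x)+a_i(x)^Tw\le0\ \ (i\notin W). \tag{4}$$

If (4) is unsolvable or $\|w\|>1$, we put $w=0$. The filter entries are $\eta(x,W)$ and

$$\hat\ell(x,W)=f(x)+g(x)^Tw.$$

This is a Lagrangian value. If $w$ solves (4) with active set $V$, then $w=-A_V^\dagger c_V$. Hence $\hat\ell(x,W)=\ell(x,y)$, where $y_V=-(A_V^T)^\dagger g$ is the least squares multiplier and $y_i=0$ for $i\notin V$. Like the multipliers function in [25], it requires first derivatives at the trial point. The vector $w$ is never added to the iterate.

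We write $\eta_k,\ell_k$ for the entries at $(x_k,W_k)$. A trial step $s$ defines

$$x_+=x_k+s,\qquad W_+=\{i: c_i(x_k)+a_i(x_k)^Ts=0\},$$

with entries $\eta_+,\ell_+$. For bounded iterates, Taylor's theorem gives

$$\eta_+\le C\|s\|^2\qquad\text{if }\|s\|\le1. \tag{5}$$

**Modification 2.** Fix $p\in(3/2,2)$. A pair $(\eta,\ell)$ is acceptable to $(\eta_j,\ell_j)$ if

$$\eta\le\beta\eta_j\quad\text{or}\quad\ell+\gamma\eta^p\le\ell_j. \tag{6}$$

The margin in [25] corresponds to $p=2$. With $p<2$ it dominates the error $O(\eta^2)$ of the Lagrangian value. With $p>3/2$ it is $o(\|s\|^3)$ by (5).

**Modification 3.** The switching condition and the ratio test are replaced by the requirement

$$\ell_k-\ell_+\ge\sigma\|s\|^3\quad\text{or}\quad\|s\|^3\le\kappa\eta_k^2. \tag{7}$$

The first alternative is the cubic descent test known from unconstrained optimization [2, 8].

**Algorithm 2.** Modified filter-SQP algorithm

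The parameters are $\beta,\gamma\in(0,1)$, $p\in(3/2,2)$, and $\sigma,\kappa,u,\Delta_{\min}>0$. Start with $k=1$ and $\mathcal F=\{(u,-\infty)\}$.

1. (Restoration.) Put $W_k=\mathcal E$. Find $x_k$ and $\Delta\ge\Delta_{\min}$ such that $(\eta_k,\ell_k)$ is acceptable to $\mathcal F$ and $\mathrm{QP}(x_k,\Delta)$ is feasible.
2. If $\mathrm{QP}(x_k,\Delta)$ is infeasible, add $(\eta_k,\ell_k)$ to $\mathcal F$, increase $k$, and go to 1. Otherwise compute a global solution $s$.
3. If $s=0$, stop.
4. If $(\eta_+,\ell_+)$ is not acceptable to $\mathcal F\cup\{(\eta_k,\ell_k)\}$, halve $\Delta$ and go to 2.
5. If (7) fails, halve $\Delta$ and go to 2.
6. If $\ell_k-\ell_+<\sigma\|s\|^3$, add $(\eta_k,\ell_k)$ to $\mathcal F$.
7. Put $s_k=s$, $\Delta_k=\Delta$, $(x_{k+1},W_{k+1})=(x_+,W_+)$. Choose $\Delta\ge\Delta_{\min}$, increase $k$, and go to 2.

An iteration is of *h-type* if it adds a pair to the filter, and of *f-type* otherwise. Deleting dominated pairs would not change the acceptable set, so we keep them. Thus $(\eta_k,\ell_k)$ is acceptable to the pair of iteration $k-1$ and to those of all earlier h-type iterations. An h-type iteration has $\eta_k>0$, because either $h(x_k)>0$ or $0<\|s_k\|^3\le\kappa\eta_k^2$. Therefore, at the start of iteration $k$,

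$$\tau_k:=\min\{\eta:(\eta,\ell)\in\mathcal F\}>0.$$

*Remark 1.* As in [13, 25], restoration may return any admissible point, however remote. Global solutions of the subproblems are also required in [13]. For our purpose some such cost is to be expected, since verifying (1) includes the co-NP-complete problem of testing copositivity [20].

### 3.2. Proof of convergence to second order critical points

**Assumptions (A1)–(A3).**

- (A1) The iterates lie in a compact set $X$.
- (A2) $f$ and $c$ have locally Lipschitz continuous second derivatives on $\mathbb R^n$.
- (A3) LICQ holds at every point of $\Omega\cap X$.

**Theorem 2.** *Under (A1)–(A3), Algorithm 2 has one of the following outcomes.*

- *(A) Restoration fails.*
- *(B) The algorithm stays at some $x_k$, by stopping or by halving $\Delta$ forever, and $x_k$ is second order critical.*
- *(C) The sequence $\{x_k\}$ is infinite, restoration is invoked finitely often, $s_k\to0$, and $\ell_k$ tends to a limit $f^*$. Every accumulation point is second order critical and has objective value $f^*$.*

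We prepare the proof with five lemmas. The letter $C$ and the symbol $O(\cdot)$ stand for constants that depend only on $f$, $c$, $X$, and the parameters, but not on the run. The first lemma shows that $\hat\ell$ is essentially the objective value at a nearby feasible point.

**Lemma 1.** *There are $\delta,\varepsilon_0>0$ such that the following holds whenever $\operatorname{dist}(x,X)\le\varepsilon_0$ and $h(x)\le\varepsilon_0$.*

*(a) For $J=J(x):=\mathcal E\cup\{i\in\mathcal I:c_i(x)\ge-\delta\}$, the matrix $A_J(x)$ has full row rank and $\|A_J(x)^\dagger\|\le C$. Moreover,*

$$\|Y(x)-y\|\le C\big(\|\nabla_x\ell(x,y)\|+\max_i|y_ic_i(x)|\big)\qquad\forall y\in\mathbb R^m. \tag{8}$$

*(b) If $\eta=\eta(x,W)\le\varepsilon_0$, then $w$ solves (4), $\|w\|\le C\eta$, and there is $\hat x\in\Omega$ with*

$$\|\hat x-x\|\le C\eta,\qquad|f(\hat x)-\hat\ell(x,W)|\le C\eta^2. \tag{9}$$

*Proof.* If the first assertion failed for arbitrarily small $\delta,\varepsilon_0$, compactness would give a point of $\Omega\cap X$ violating LICQ. The matrix $N=AA^T+\operatorname{diag}(c_i^2)$ is positive definite on $\Omega\cap X$ by LICQ, so $N^{-1}$ is bounded for small $\varepsilon_0$. Now (8) follows from

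$$N(Y-y)=-A\nabla_x\ell(x,y)-\operatorname{diag}(c_i^2)y.$$

For (b), keep $\delta$ fixed and reduce $\varepsilon_0$. Then $W\subset J$, and the constraints outside $J$ and their linearizations stay negative under displacements of size $O(\eta)$. Let $b_i=c_i(x)$ for $i\in W$ and $b_i=\max\{c_i(x),0\}$ for $i\in J\setminus W$. The vector $-A_J^\dagger b$ solves (4), so $\|w\|\le C\eta\le1$.

The map

$$z\mapsto z-\big[c_J(x+w+A_J^\dagger z)-c_J(x)-A_Jw\big],\qquad A_J=A_J(x),$$

has size $O(\eta^2)$ at $z=0$ and derivative $O(\eta)$ for $\|z\|\le\eta$. By the contraction principle it has a fixed point $z=O(\eta^2)$. The point $\hat x=x+w+A_J^\dagger z$ is feasible, and $f(\hat x)=f(x)+g(x)^Tw+O(\eta^2)$. □

We write $\hat x_k$ and $\hat x_+$ for the points in (9) that belong to $(x_k,W_k)$ and $(x_+,W_+)$.

The subproblem has linear constraints, so every trial step has multipliers $\lambda,\nu$ with

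$$\nabla q_k(s)+A(x_k)^T\lambda+\nu=0,\quad\lambda_{\mathcal I}\ge0,\quad\lambda_i=0\ (i\notin W_+),\quad\nu^Ts=\|\nu\|_1\Delta. \tag{10}$$

In particular, $\nu=0$ unless $\|s\|=\Delta$. The next lemma is the main estimate. It needs no closeness to a KT point and no identification of an active set.

**Lemma 2.** *There is $\varepsilon_1>0$ with the following property. Let $v\in\Omega$ and $\|v-x_k\|\le\min\{\varepsilon_1,\Delta/4\}$. Then $\mathrm{QP}(x_k,\Delta)$ has a feasible point $s^v$, depending only on $x_k$ and $v$, with $\|s^v\|\le\Delta/2$. If $s$ is a global solution and $t:=\|s\|+\|v-x_k\|\le\varepsilon_1$, then $\|\lambda\|\le C$ and*

$$\ell_+\le f(v)-\tfrac12\big(q_k(s^v)-q_k(s)\big)+Ct^3\le f(v)+Ct^3, \tag{11}$$

$$\|\nabla_x\ell(x_+,\lambda)\|\le C(\|\nu\|+t^2). \tag{12}$$

*Proof.* We have $h(x_k)\le C\|v-x_k\|$ and $\eta_+\le Ct^2$. For small $\varepsilon_1$, Lemma 1(a) therefore applies at $x_k$ and Lemma 1(b) at $(x_+,W_+)$. By (8) with $y=0$, the matrix $B_k$ is bounded. We omit the argument $x_k$ and set

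$$s^v=(v-x_k)+A_J^\dagger\big[c_J(v)-c_J-A_J(v-x_k)\big].$$

Then $c_J+A_Js^v=c_J(v)$ and $\|x_k+s^v-v\|\le C\|v-x_k\|^2$. For small $\varepsilon_1$ we get $\|s^v\|\le2\|v-x_k\|\le\Delta/2$, and the linearized constraints outside $J$ are inactive at $s^v$ and $s$. Hence $s^v$ is feasible, $W_+\subset J$, and $G:=q_k(s^v)-q_k(s)\ge0$.

By (10),

$$\nabla q_k(s)^T(s^v-s)=-\lambda^T(c+As^v)+\nu^T(s-s^v)\ge\tfrac12\|\nu\|_1\Delta.$$

The left side is at most $C\Delta$. So $\nu$ is bounded, and then $\lambda$ is bounded by Lemma 1(a). The left side is also at most $G+Ct^2$. Since $t\le5\Delta/4$, it follows that

$$\|\nu\|\,t\le C(G+t^2). \tag{13}$$

Put $L=\ell(\cdot,\lambda)$ and $\omega=\|\nu\|+t$. We have $\nabla L(x_k)=-B_ks-\nu$ and $|\lambda_ic_i|=|\lambda_ia_i^Ts|\le Ct$. Thus (8) gives $\|Y(x_k)-\lambda\|\le C\omega$. On the ball of radius $2t$ around $x_k$ we conclude that

$$\nabla L=O(\omega),\qquad\nabla^2L-B_k=O(\omega).$$

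This yields $\nabla L(x_+)=-\nu+O(\omega t)$, which implies (12). It also yields

$$L(x_k+d)=q_k(d)+\lambda^T(c+Ad)+O(\omega t^2)\qquad\text{for }\|d\|\le2t. \tag{14}$$

Let $w=O(t^2)$ be the solution of (4) at $(x_+,W_+)$. As $\lambda$ is supported in $W_+$, we have $\lambda^T(c(x_+)+A(x_+)w)=0$. With (14) for $d=s$ this gives

$$\ell_+=L(x_+)+\nabla L(x_+)^Tw=q_k(s)+O(\omega t^2).$$

For $d=s^v$ we have $\lambda^T(c+As^v)=\lambda^Tc(v)$ and $L(x_k+s^v)=L(v)+O(\omega t^2)$. Hence

$$q_k(s^v)=f(v)+O(\omega t^2).$$

Subtracting and using (13), we obtain $\ell_+\le f(v)-G+Ct(G+t^2)$. This is (11) once $C\varepsilon_1\le1/2$. □

As in [25], an augmented Lagrangian serves as a tool of the analysis. With a constant $\rho$ that the algorithm does not need to know, let

$$\Phi_k=\ell_k+\rho\eta_k^2,\qquad\Phi_+=\ell_++\rho\eta_+^2.$$

**Lemma 3.** *There are $C_h,\rho>0$ such that, for all sufficiently small $\varepsilon_2>0$, every iteration with $\eta_k\le\varepsilon_2$ has the following properties.*

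*(a) Restoration is not invoked. Every radius tried satisfies $(2\Delta)^3\ge\kappa\eta_k^2$ and $\Delta\ge4\|\hat x_k-x_k\|$.*

*(b) A trial step with $\|s\|^3\le\kappa\eta_k^2$ satisfies $\ell_+\le\ell_k+C_h\eta_k^2$.*

*(c) If a trial step satisfies (7) and $\|s\|\le\varepsilon_2$, then*

$$\Phi_+\le\Phi_k-\tfrac\sigma2\|s\|^3, \tag{15}$$

*and $(\eta_+,\ell_+)$ is acceptable to every pair $(\eta_j,\ell_j)$ with $\Phi_j\ge\Phi_k$, in particular to $(\eta_k,\ell_k)$.*

*Proof.* If $\eta_k=0$, then $x_k=\hat x_k$ is feasible and (a), (b) are trivial. Otherwise let $\underline\Delta=\frac12(\kappa\eta_k^2)^{1/3}$. For small $\varepsilon_2$, (9) gives $4\|\hat x_k-x_k\|\le\underline\Delta\le\Delta_{\min}$. We apply Lemma 2 with $v=\hat x_k$. It shows that all radii $\Delta\ge\underline\Delta$ give feasible subproblems. Together with (9) it proves (b) for these radii, since $t^3\le C\eta_k^2$ there.

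The inner loop cannot go below $\underline\Delta$ without trying a radius in $[\underline\Delta,2\underline\Delta)$. For this radius $\|s\|^3\le\kappa\eta_k^2$, so (7) holds. By (5), (b), and $p<2$, for small $\varepsilon_2$,

$$\eta_+\le C\eta_k^{4/3}\le\beta\eta_k,\qquad\ell_++\gamma\eta_+^p\le\ell_k+C_h\eta_k^2+C\eta_k^{4p/3}\le\ell_k+\gamma\eta_k^p.$$

Thus the trial pair is acceptable to $(\eta_k,\ell_k)$. For each filter entry it also satisfies whichever inequality in (6) is satisfied by $(\eta_k,\ell_k)$. The inner loop therefore ends, which proves (a) and (b).

Put $\rho=C_h+\sigma\kappa$. Under either alternative in (7) we have $\ell_+\le\Phi_k-\sigma\|s\|^3$. Since $\rho\eta_+^2=O(\|s\|^4)$, (15) follows for small $\varepsilon_2$. Finally, if $\Phi_j\ge\Phi_k$ and $\eta_+>\beta\eta_j$, then

$$\ell_++\gamma\eta_+^p\le\Phi_j-\sigma\|s\|^3+\gamma\eta_+^p\le\ell_j+\rho\beta^{-2}\eta_+^2+\gamma\eta_+^p-\sigma\|s\|^3\le\ell_j$$

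for small $\varepsilon_2$, by (5) and $2p>3$. □

From now on we fix $\varepsilon_2$ so small that, in addition,

$$\varepsilon_2\le\min\{\varepsilon_1/2,\Delta_{\min}\},\qquad C_h\varepsilon_2^{2-p}\le\tfrac12\gamma(1-\beta^p). \tag{16}$$

**Lemma 4.** *Restoration is invoked at most $C$ times. If the iterations $1,\dots,N$ are completed, then*

$$\sum_{k=1}^N\big(\eta_k^p+\|x_{k+1}-x_k\|^3+|\ell_{k+1}-\ell_k|\big)\le C.$$

*Proof.* By (A1) and $\|w\|\le1$, the numbers $\eta_k$ and $|\ell_k|$ are at most $C$. Let $\mathcal B$ be the set of h-type iterations with $\eta_k>\varepsilon_2$. If $j<k$ belong to $\mathcal B$ and $\eta_j,\eta_k$ lie in the same interval $(\beta^{i+1},\beta^i]$, $i\in\mathbb Z$, then (6) forces $\ell_k\le\ell_j-\gamma\varepsilon_2^p$. Only a bounded number of these intervals occurs, so $|\mathcal B|\le C$. By Lemma 3(a), every iteration that invokes restoration belongs to $\mathcal B$.

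Let $D_k=\max\{\ell_k-\ell_{k+1},0\}$, $D=\sum_{k\le N}D_k$, and $S=\sum_{k\le N}\eta_k^p$. Each pair is acceptable to its predecessor, so $\gamma\eta_{k+1}^p\le\gamma\beta^p\eta_k^p+D_k$. Summation gives

$$\gamma(1-\beta^p)S\le C+D.$$

The value $\ell_k$ can increase only in h-type iterations. Outside $\mathcal B$ the increase is at most $C_h\eta_k^2\le\frac12\gamma(1-\beta^p)\eta_k^p$, by Lemma 3(b) and (16). Since $\ell_k$ and $|\mathcal B|$ are bounded,

$$D\le C+\tfrac12\gamma(1-\beta^p)S.$$

Hence $S$, $D$, and the sum of all increases are at most $C$. Finally, $\|s_k\|^3\le D_k/\sigma+\kappa\eta_k^2$ by (7), $\eta_k^2\le C\eta_k^p$, and each restoration moves by at most the diameter of $X$. □

It remains to exclude that the filter blocks useful steps. We call an iteration *$R$-transparent* if step 4 rejects no trial step that satisfies (7) and $\|s\|\le R$. Such an iteration acts like a proximal step on $\Omega$ with a cubic penalty. For unconstrained problems, an inequality like (17) below underlies the analysis of Nesterov and Polyak [21].

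**Lemma 5.** *There are constants $C_1,C_2\ge1$ with the following property. Let $\eta_k\le\varepsilon_2$ and $R\le\varepsilon_2$. Suppose that iteration $k$ is $R$-transparent and takes a step with $8C_2\|s_k\|<R$. Then*

$$\ell_{k+1}\le f(v)+C_1\big(\|s_k\|^3+\|v-x_k\|^3\big)\qquad\forall v\in\Omega,\ \|v-x_k\|\le R/8. \tag{17}$$

*Moreover, there is a $C\|s_k\|^2$-critical point $v_k$ with $\|v_k-x_k\|\le C_2\|s_k\|$.*

*Proof.* Let $r=\|v-x_k\|$. If $4r\le\Delta_k$, then (17) follows from (11). Otherwise, since $8r\le\Delta_{\min}$, some radius in $[4r,8r)$ was tried and rejected. By transparency its step $s$ violates (7). Hence (11) gives

$$\ell_k<\ell_++\sigma\|s\|^3\le f(v)+Cr^3. \tag{18}$$

By Lemma 3, $\ell_{k+1}\le\ell_k+C_h\eta_k^2$ and $\kappa\eta_k^2\le(2\Delta_k)^3\le(8r)^3$. This proves (17).

By (5) and (9), $\|\hat x_{k+1}-x_k\|\le C\|s_k\|$, and we take $C_2$ at least as large as this constant. Let $v_k$ minimize $f(v)+2C_1\|v-x_k\|_2^3$ over all $v\in\Omega$ with $\|v-x_k\|\le R/8$. Comparison with $\hat x_{k+1}$, followed by (17), yields

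$$f(v_k)+2C_1\|v_k-x_k\|_2^3\le\ell_{k+1}+C\|s_k\|^3\le f(v_k)+C_1\|v_k-x_k\|_2^3+C\|s_k\|^3.$$

So $\|v_k-x_k\|\le C_2\|s_k\|<R/8$ for a suitable $C_2$, and $v_k$ is a local minimizer of the penalized function on $\Omega$. We may assume $\varepsilon_2$ to be so small that Lemma 1(a) gives LICQ at $v_k$. The cubic term is twice continuously differentiable, with gradient $O(\|s_k\|^2)$ and Hessian $O(\|s_k\|)$ at $v_k$. The necessary optimality conditions at $v_k$ therefore give (1) with $\epsilon=C\|s_k\|^2$. □

**Proof of Theorem 2.** A point $\bar x\in\Omega\cap X$ is second order critical if

$$f(\bar x)\le f(v)+C\|v-\bar x\|^3\qquad\text{for all }v\in\Omega\text{ near }\bar x. \tag{19}$$

Indeed, $\bar x$ then minimizes $f+C\|\cdot-\bar x\|_2^3$ locally on $\Omega$, and this function has the same first and second derivatives at $\bar x$ as $f$. Suppose that restoration does not fail.

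If the algorithm stops with $s=0$, then $x_k$ is feasible and $\ell_+=f(x_k)$. Thus (11) gives (19) at $x_k$.

If the inner loop of iteration $k$ is infinite, then $\eta_k=0$, since otherwise all sufficiently short steps pass steps 4 and 5 by (5). Hence $x_k$ is feasible and $\ell_k=f(x_k)$. By (5), $\tau_k>0$, and Lemma 3(c), the iteration is $R$-transparent for small $R$. All radii are rejected, so the argument for (18) gives (19) at $x_k$.

Now let the sequence be infinite. By Lemma 4, restoration occurs finitely often, $\eta_k\to0$, $s_k\to0$, and $\ell_k$ has a limit $f^*$. Choose $K$ such that $\eta_k\le\varepsilon_2$ and $\|s_k\|\le\varepsilon_2$ for $k\ge K$. By (15), $\Phi_k$ decreases for $k\ge K$, so Lemma 3(c) covers all pairs added from iteration $K$ on. The older pairs are passed as soon as $\eta_+\le\beta\tau_K$. By (5), there is consequently $R\in(0,\varepsilon_2]$ such that

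$$\text{every iteration }k\ge K\text{ is }R\text{-transparent}. \tag{20}$$

An accumulation point $\bar x$ is feasible, and $f(\bar x)=f^*$ by (9). Passing to the limit in (17) along a subsequence with $x_k\to\bar x$ gives (19). □

*Remark 2.* Suppose that LICQ is known only at the feasible accumulation points of a bounded infinite run. Then (A3) holds for the closure of a tail of the sequence, and the proofs apply to that tail. Hence (C) and Theorems 3 and 4 below hold unless some feasible accumulation point violates LICQ.

## 4. Convergence of the iterates

### 4.1. Transition to fast local convergence

A KT point $\bar x$ with multiplier $\bar y$ satisfies the *second order sufficient condition* if $d^T\nabla_{xx}\ell(\bar x,\bar y)d>0$ for all nonzero $d\in\mathcal C(\bar x,\bar y)$. Under LICQ this has two standard consequences; see [18, Ch. 1, in particular Prop. 1.43]. First, for some $\mu>0$,

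$$f(v)\ge f(\bar x)+\mu\|v-\bar x\|^2\qquad\text{for all }v\in\Omega\text{ near }\bar x. \tag{21}$$

Second, for $(x,y)$ near $(\bar x,\bar y)$,

$$\|x-\bar x\|\le C\big(\|\nabla_x\ell(x,y)\|+\|c_{\mathcal E}(x)\|+\|\min\{y_{\mathcal I},-c_{\mathcal I}(x)\}\|\big). \tag{22}$$

In this subsection and the next, constants may depend on the accumulation points.

Quadratic convergence of the local SQP method without strict complementarity is due to Bonnans [5]. We show that Algorithm 2 reaches this regime without any assumption that its iterates converge.

**Theorem 3.** *Let (A1)–(A3) hold, and let an infinite run of Algorithm 2 have an accumulation point $\bar x$ that satisfies the second order sufficient condition. Then $x_k\to\bar x$ q-quadratically. For large $k$ the radii $\Delta_k$ are bounded away from zero and the trust region is inactive.*

*Proof.* All accumulation points are feasible and have the value $f^*=f(\bar x)$. By (21), $\bar x$ is isolated among them. Since $s_k\to0$, the set of accumulation points is connected. Hence $e_k:=\|x_k-\bar x\|\to0$.

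Fix a small $\bar\Delta\le R$, with $R$ from (20). Let $k$ be large, let $s$ solve $\mathrm{QP}(x_k,\Delta)$ for some $\Delta\in(\bar\Delta/2,\bar\Delta]$, and put $t=\|s\|+e_k$. Lemma 2 with $v=\bar x$ gives $\ell_+\le f^*+Ct^3$. By (5), (9), and (21) applied to $\hat x_+$,

$$\|x_+-\bar x\|\le Ct^{3/2}\le t/3$$

if $\bar\Delta$ is small enough. Thus $\|s\|\le e_k+t/3$, that is, $\|s\|\le2e_k$.

If $\|s\|^3>\kappa\eta_k^2$, then $\eta_k\le Ce_k^{3/2}$. In this case (9) and (21) give $\ell_k\ge f^*+\frac\mu2e_k^2$ for large $k$, and so

$$\ell_k-\ell_+\ge\tfrac\mu2e_k^2-Ce_k^3\ge\sigma\|s\|^3.$$

Hence (7) always holds for these radii. By (20) they are not rejected, and $\Delta_k>\bar\Delta/2$.

Since $s_k\to0$, the trust region is eventually inactive. Then $\nu=0$, and $s_k$ also solves $\mathrm{QP}(x_k,\min\{\Delta_k,\bar\Delta\})$, so $\|s_k\|\le2e_k$. For the multiplier $\lambda_k$ of $s_k$, (5) and (12) give

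$$\|\nabla_x\ell(x_{k+1},\lambda_k)\|+\eta_{k+1}\le Ce_k^2.$$

The vector $\lambda_k$ is bounded, nonnegative on $\mathcal I$, and supported in $W_{k+1}$. Thus (8), applied at $x_{k+1}$ to both $\lambda_k$ and $\bar y$, shows that $\lambda_k\to\bar y$. The last two terms of (22) at $(x_{k+1},\lambda_k)$ are each at most $\eta_{k+1}$. Therefore $e_{k+1}\le Ce_k^2$. □

The sufficient condition holds generically, in the sense of Spingarn and Rockafellar [24]. This gives a statement without any hypothesis on the limit.

**Corollary 1.** *Let $f,c$ be of class $C^\infty$. For almost every $(a,b)\in\mathbb R^n\times\mathbb R^m$, the following holds for the problem with data $f(x)-a^Tx$ and $c(x)-b$. Every run of Algorithm 2 with bounded iterates in which restoration does not fail either stays at a strict local minimizer or converges q-quadratically to one.*

*Proof.* For $J\supset\mathcal E$ let $F_J(x,y_J)=(g(x)+A_J(x)^Ty_J,\ c_J(x))$. The images of the hyperplanes $\{y_i=0\}$ under $F_J$ are null sets. By Sard's theorem, for almost all $(a,b)$ and all $J$, the vector $b_J$ is a regular value of $c_J$, and $(a,b_J)$ is a regular value of $F_J$ outside these images.

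Then LICQ holds at all feasible points, and every KT point is strictly complementary with a nonsingular KT matrix. At a second order critical point, the critical cone is thus the null space of the active gradients. The reduced Hessian is positive semidefinite and nonsingular, hence positive definite. Now apply Theorems 2 and 3. □

### 4.2. Analytic problems

**Theorem 4.** *Let (A1)–(A3) hold, and let $f,c$ be real analytic or semialgebraic. Then every infinite run of Algorithm 2 satisfies $\sum_k\|x_{k+1}-x_k\|<\infty$ and converges to a second order critical point.*

*Proof.* Let $F=f$ on $\Omega$ and $F=+\infty$ elsewhere. This function is subanalytic and continuous on its closed domain. By [3, Thm. 3.1], each critical point $\bar x$ of $F$ has an exponent $\vartheta<1$ such that

$$|f(v)-f(\bar x)|^\vartheta\le C\operatorname{dist}(0,\partial F(v))\qquad\text{for }v\in\Omega\text{ near }\bar x,$$

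where $\partial F$ is the limiting subdifferential. The accumulation points form a compact set of critical points with value $f^*$. So one exponent $\vartheta\in[2/3,1)$ and one constant serve in a neighborhood of this set.

By (20), Lemma 5 applies for large $k$. The vector $\nabla_x\ell(v_k,y)$ from (1) belongs to $\partial F(v_k)$, so $|f(v_k)-f^*|^\vartheta\le C\|s_k\|^2$. By (15), $\Phi_k$ decreases strictly to $f^*$. With (5) and (17),

$$0<\Phi_{k+1}-f^*\le f(v_k)-f^*+C\|s_k\|^3\le C\|s_k\|^{2/\vartheta}.$$

We conclude with the argument of Attouch and Bolte [1]. Let $\psi_k=(\Phi_k-f^*)^{1-\vartheta}$. Concavity and (15) give

$$\psi_{k+1}-\psi_{k+2}\ge(1-\vartheta)\frac{\Phi_{k+1}-\Phi_{k+2}}{(\Phi_{k+1}-f^*)^\vartheta}\ge\frac{\|s_{k+1}\|^3}{C\|s_k\|^2}.$$

The inequality between the geometric and arithmetic means yields $\|s_{k+1}\|\le\frac23\|s_k\|+C(\psi_{k+1}-\psi_{k+2})$. Summation shows that $\sum\|s_k\|<\infty$. The limit is second order critical by Theorem 2. □

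### 4.3. A bound on the number of iterations

The radius $R$ in (20) depends on the run. The following bound does not. It counts outer iterations, and its order is that of cubic regularization for unconstrained problems [21].

**Theorem 5.** *Under (A1)–(A3) there is a constant $C_3$, depending only on $f$, $c$, $X$, and the parameters, with the following property. Let $\epsilon\in(0,1]$. If Algorithm 2 completes $\lceil C_3\epsilon^{-3/2}\rceil$ iterations, then one of them produces an iterate $x_{k+1}$ that satisfies $h(x_{k+1})\le\epsilon$ and lies within distance $\sqrt\epsilon$ of an $\epsilon$-critical point. If $\mathcal I=\emptyset$, then in addition $\|\nabla_x\ell(x_{k+1},\lambda_k)\|\le\epsilon$ for the multiplier $\lambda_k$ of the subproblem.*

*Proof.* Let $r=\theta\sqrt\epsilon$, where the constant $\theta>0$ is small enough for all requirements below. Let $k$ be the first index with

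$$\eta_k^2+\|x_{k+1}-x_k\|^3\le r^3.$$

By Lemma 4 it occurs among the first $Cr^{-3}+1$ iterations. Since $\eta_k\le\varepsilon_2$, iteration $k$ takes an SQP-step.

Every earlier h-type iteration $j$ has $\eta_j>\varepsilon_2$ or $\|s_j\|^3\le\kappa\eta_j^2$. In the second case $(1+\kappa)\eta_j^2>r^3$. Hence $\tau_k\ge r^{3/2}/\sqrt{1+\kappa}$ for small $r$. Trial steps of length at most $R:=9C_2r$ therefore satisfy $\eta_+\le Cr^2\le\beta\tau_k$. Together with Lemma 3(c), this shows that iteration $k$ is $R$-transparent.

By Lemma 5 and (5), $h(x_{k+1})\le Cr^2$, and $x_{k+1}$ is within distance $Cr$ of a $Cr^2$-critical point. This proves the first assertion.

Let $\mathcal I=\emptyset$ and $v=\hat x_k$. By (12) it suffices to show that the multiplier $\nu$ of $s_k$ is $O(r^2)$. If $\nu\ne0$, then $\Delta_k=\|s_k\|\le r$. The radius $4\Delta_k$ was then tried and rejected, and by transparency its step $\tilde s$ violates (7). From (11), (9), and Lemma 3(a) we obtain

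$$q_k(s^v)-q_k(\tilde s)\le C\Delta_k^3.$$

As there are no inequality constraints, $2s_k-s^v$ is feasible for $\mathrm{QP}(x_k,4\Delta_k)$. Hence (10) and $\|s^v\|\le\Delta_k/2$ give

$$q_k(\tilde s)-q_k(s^v)\le q_k(2s_k-s^v)-q_k(s^v)=-2\nu^T(s_k-s^v)\le-\|\nu\|_1\Delta_k.$$

Thus $\|\nu\|\le C\Delta_k^2\le Cr^2$. □

## 5. Conclusions

Lagrangian values were introduced into the filter in [25] to preserve the speed of SQP near a minimizer. We have shown that, combined with a suitable margin and a cubic descent test, they also control which points the method can approach. Under (A1)–(A3), and unless restoration fails, all accumulation points of Algorithm 2 are second order critical. For generic smooth problems, every bounded infinite run converges quadratically to a local minimizer. The original filter method can be trapped by a saddle point although it solves the same subproblems.

Our theorems concern Algorithm 2, and we make no claim for the unchanged algorithm of [25]. The proofs rely on LICQ and on global solutions of the subproblems. It remains open what can be retained with local solutions, and whether the residual bound of Theorem 5 holds at the iterate itself when inequality constraints are present.

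## Appendix: Proof of Proposition 1

The two constraint gradients are independent everywhere. The origin is a KT point with multiplier $(1,0)$, for which the Lagrangian equals $Q$. The direction $(-1,2,0)$ is critical and $Q(-1,2)<0$, so the origin is not second order critical.

For small $\delta>0$ consider the set

$$S=\{x:\ 0<\xi_1\le\delta,\ \ 0\le\xi_2\le\xi_1,\ \ 0\le-c_1(x)\le\xi_1^2\},$$

which has nonempty interior. Let the current iterate $x$ lie in $S$, and let the filter contain only $(u,-\infty)$. Then $h=-c_1(x)$. Since $Y(x)\to(1,0)$ as $x\to0$, we have $B_k=\operatorname{diag}(B',0)$, where $B'\in\mathbb R^{2\times2}$ has absolute row sums at most $4$ if $\delta$ is small.

Write $s=(d,s_\zeta)$. The linearized equation gives $s_\zeta=h+2M\xi^Td$. For $\Delta\ge2h$ and $8M\delta\le1$, the bound $|s_\zeta|\le\Delta$ follows from $\|d\|\le\Delta$. The subproblem then reduces to

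$$\min\ \pi(d):=\nabla Q(\xi)^Td+\tfrac12d^TB'd\quad\text{subject to}\quad\|d\|\le\Delta,\ \ d_2\ge-\xi_2,$$

with $\nabla Q(\xi)=(2\xi_1+\xi_2,\ \xi_1)$. Any solution satisfies

$$\Delta q=h-\pi(d)>h,\qquad h_+=M\|d\|_2^2,\qquad\Delta f=h-\nabla Q(\xi)^Td-Q(d)-h_+,$$

where $h_+=h(x+s)=-c_1(x+s)$. If $\|d\|\le\xi_1/5$, then both components of $\nabla\pi(d)$ are positive, and optimality forces

$$d=(-\Delta,\ -\min\{\Delta,\xi_2\}). \tag{23}$$

*Short steps are accepted.* For $2h\le\Delta\le\xi_1/5$, (23) gives $-\nabla Q(\xi)^Td\ge2\xi_1\Delta$. Both $\Delta q$ and $\Delta f$ equal $h-\nabla Q(\xi)^Td+O(\Delta^2)$, and $h_+=O(\Delta^2)$. So there is $\alpha_0\in(0,1/10]$, independent of $x$, such that $\Delta f\ge\sigma\Delta q$ and $\Delta f\ge h_+$ whenever $2h\le\Delta\le2\alpha_0\xi_1$. For small $\delta$ these steps also have $h_+\le\beta u$, and $2h\le\alpha_0\xi_1\le\Delta_{\min}$. Hence the iteration ends with an accepted radius $\Delta\ge\alpha_0\xi_1$. As $\Delta q>0$, the filter is unchanged.

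*Long steps are rejected.* The accepted step has $\Delta f\ge\sigma\Delta q\ge\sigma h$. Put $\alpha=\|d\|_2/\xi_1$. Using $h\le\xi_1^2$, $\|\nabla Q(\xi)\|_2\le4\xi_1$, and $-Q(d)\le\|d\|_2^2$, we obtain

$$M\alpha^2\le1-\sigma+4\alpha+\alpha^2.$$

If $\alpha>\sigma/6$, this would give $M<36/\sigma^2+24/\sigma+1<64/\sigma^2$. Hence $\alpha\le\sigma/6$, so (23) holds and $\Delta\le\alpha\xi_1$. Moreover,

$$h_+=M\alpha^2\xi_1^2\le(1-\alpha)^2\xi_1^2\le(\xi_1-\Delta)^2.$$

Thus the new iterate lies in $S$, and its first component is at most $(1-\alpha_0)\xi_1$. By induction, the iterates converge to the origin for every $x_1\in S$. □
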